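# A Short Convergence Proof for Integrated Pricing and Routing on a Network

Claude

*Autonomous unpublished manuscript*

We revisit the primal-dual algorithm of Bumpensanti, Savelsbergh and Wang for setting prices and routing the resulting demand through a capacitated network. Their main theorem states that, for strongly concave and possibly non-smooth revenues, the average Lagrangian value over $T$ iterations is within $O(\log T/T)$ of the optimum. We prove this theorem by summing one inequality, and the only optimization result we invoke is complementary slackness for linear programs. The setting is unchanged: marginal revenue at zero demand is finite, as the algorithm requires, and the routing subproblems are solved exactly. Under the same assumptions, the inequality improves their bound on the squared error of the average demand from $O(\log T/T)$ to $O(1/T)$. A one-arc example shows that the logarithm in the main theorem cannot be removed.

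*Key words:* pricing, multicommodity flow, complementary slackness, supergradient method

## 1. Introduction

A carrier that sets its own prices also determines the demand its network must carry. Bumpensanti et al. (2020), hereafter BSW, model the joint choice of prices and routes as a concave maximization over multicommodity flows. They give a Frank-Wolfe method for smooth revenues and a primal-dual (PD) method that does not need smoothness. The guarantee for the first is an instance of the standard Frank-Wolfe bound. Our subject is their main result, the $O(\log T/T)$ guarantee for PD under strongly concave revenues (their Theorem 2).

BSW analyze PD as a game between a player who chooses demands and a player who chooses arc tolls. They introduce a partially maximized Lagrangian, quote a logarithmic regret theorem for the first player, and exchange a minimum and a maximum in the routing subproblem. They then prove a best-response lemma for the second player. Each side of the final estimate is obtained separately, from Jensen's inequality and a saddle-point inequality.

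The game can be dispensed with. By complementary slackness, the Lagrangian value at an iterate is the profit of a feasible flow, so it never exceeds the optimum. This settles one side of the estimate. Complementary slackness also shows that the demands move along a supergradient of the profit. Expanding one square then gives

$$
\Delta_t+(t+1)D_{t+1}\le tD_t+\frac{K}{t+1}, \tag{1}
$$

where $\Delta_t$ is the profit gap, $D_t$ is a weighted squared distance to the optimal demand, and $K$ is an explicit constant. Summing (1) settles the other side.

The resulting proof uses no regret theorem, auxiliary Lagrangian, best-response lemma or Jensen step. It also proves that the supergradients stay bounded, which is a hypothesis of the regret theorem that the original proof leaves unchecked.

Section 2 credits the ideas we use, and Section 3 fixes the model. Section 4 states the algorithms and their guarantees, with the theorems numbered as in BSW. Section 5 gives the lower-bound example and Section 6 concludes. The proof of the main theorem is in Appendix A.2.

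## 2. Literature Review

The closest work is BSW, whose proof is the only earlier one we know for this algorithm. It follows the pattern of playing a no-regret learner against a best response. Wang et al. (2021) derive many first-order methods from such games, including subgradient descent. We go in the opposite direction and reduce the game to a supergradient method.

The tools for this reduction are classical. Dual solutions of a subproblem give supporting hyperplanes to its optimal value, a fact that underlies the decomposition methods of Benders (1962) and Geoffrion (1970). Inequality (7) below is a Benders cut. Kennington and Shalaby (1977) use subgradient steps in this spirit to allocate capacity in multicommodity networks.

The telescoping computation for step sizes $1/(\mu t)$ is the one behind the regret bound of Hazan et al. (2007). We use the form in Lacoste-Julien et al. (2012, Section 3.1), and our induction bounding the iterates adapts the one in their Appendix A. The demand estimate follows the approach of Rakhlin et al. (2012, Lemma 1 and Theorem 2), who also give logarithmic lower bounds for averaging with stochastic gradients. We claim none of these techniques as new. Our contribution is to show that they apply directly to the profit of the PD iterates, which makes the rest of the original argument unnecessary.

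## 3. Problem Description

A directed network has a finite arc set $\mathcal E$, where arc $e$ has unit cost $c_e$ and finite capacity $k_e\ge0$. Each origin-destination (OD) pair $j\in\mathcal J$ has a finite set of paths $\mathcal P_j$. Let $\delta_e(p)$ indicate whether path $p$ uses arc $e$, and let $c_p$ be the sum of its arc costs. A vector of path flows $x\ge0$ has demands, arc loads and cost

$$
z_j(x)=\sum_{p\in\mathcal P_j}x_p,\qquad v_e(x)=\sum_p\delta_e(p)x_p,\qquad C(x)=\sum_p c_px_p .
$$

We call $x$ *feasible* if $v(x)\le k$.

Choosing a price for pair $j$ is equivalent to choosing its demand, so revenue is given by a concave function $r_j:[0,\infty)\to\mathbb R$ of demand. We write $r_j'$ for its right derivative. The profit and the Lagrangian are

$$
f(x)=\sum_{j\in\mathcal J}r_j(z_j(x))-C(x),\qquad L(x,y)=f(x)+y^\top(k-v(x)).
$$

Let $x^*$ maximize $f$ over feasible flows, and let $z^*=z(x^*)$. As in BSW, $L(x^*,y^*)$ denotes the saddle value $\max_{x\ge0}\inf_{y\ge0}L(x,y)$. The infimum is $f(x)$ if $x$ is feasible and $-\infty$ otherwise, so

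$$
L(x^*,y^*)=f(x^*). \tag{2}
$$

## 4. Algorithms

Throughout, $\|\cdot\|$ is the Euclidean norm, $\log$ is the natural logarithm, and $[a]^+=\max(a,0)$.

### 4.1. Frank-Wolfe Algorithm

This method starts from $x_0=0$. At step $t=0,1,\dots$, it uses column generation to find a feasible flow $w_t$ maximizing $\nabla f(x_t)^\top w$, and sets $x_{t+1}=x_t+\frac{2}{t+2}(w_t-x_t)$.

**Theorem 1.** *Suppose each $r_j$ is concave with a $\beta$-Lipschitz derivative, and let $R$ be the diameter of $\{z(x):x\text{ feasible}\}$. Then, for all $T\ge1$, the Frank-Wolfe iterates satisfy*

$$
f(x^*)-f(x_T)\le\frac{2\beta R^2}{T+1}.
$$

This bound is standard (Frank and Wolfe 1956, Jaggi 2013). Appendix A.1 gives the usual argument for completeness. Nothing below depends on it.

### 4.2. Primal-Dual Algorithm

We now work in the setting of the main theorem.

**Assumption 1.** *For each $j$, the function $r_j$ is $\mu_j$-strongly concave with $\mu_j>0$, meaning that $r_j(d)+\mu_jd^2/2$ is concave, and $r_j'(0)$ is finite.*

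Finiteness is no extra restriction, since PD uses $r_j'(0)$ as an arc cost. At zero demand, the supergradient is taken to be $r_j'(0)$. If $s$ is a supergradient of $r_j$ at $d$, then strong concavity gives

$$
r_j(d')-r_j(d)\le s(d'-d)-\frac{\mu_j}{2}(d'-d)^2\qquad\text{for all }d'\ge0. \tag{3}
$$

Since the slopes of $r_j(d)+\mu_jd^2/2$ are nonincreasing, we also have

$$
s\le r_j'(0)-\mu_jd. \tag{4}
$$

To make every demand vector routable, PD gives each pair $j$ an uncapacitated dummy arc of unit cost $r_j'(0)$. In the analysis of PD, $\mathcal P_j$ includes this arc as a path $p$ with $c_p=r_j'(0)$ and $\delta_e(p)=0$ for all $e\in\mathcal E$. The definitions of Section 3 extend accordingly. Deleting dummy flow saves $r_j'(0)$ per unit and, by concavity, loses at most that much revenue. Hence $x^*$ remains optimal and (2) still holds.

**Algorithm 1** (PD, due to BSW). Set $x_0=0$, $y_0=0$ and $z_0=0$. For $t=0,1,2,\dots$, perform two steps.

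1. *Pricing.* For each $j$, choose a supergradient $s_{j,t}$ of $r_j$ at $z_{j,t}$, and set

$$
\lambda_{j,t}=\min_{p\in\mathcal P_j}\Big(c_p+\sum_{e\in\mathcal E}\delta_e(p)y_{e,t}\Big),\qquad g_{j,t}=s_{j,t}-\lambda_{j,t},
$$

$$
z_{j,t+1}=\Big[z_{j,t}+\frac{g_{j,t}}{\mu_j(t+1)}\Big]^+. \tag{5}
$$

2. *Routing.* Let $x_{t+1}$ solve the linear program

$$
\min\{C(x):\ z(x)=z_{t+1},\ v(x)\le k,\ x\ge0\},
$$

and let $y_{t+1}\ge0$ be optimal dual multipliers for its capacity constraints.

BSW solve the routing step to optimality by column generation. Our results hold for every choice of optimal primal and dual solutions. If we regard $y_{e,t}$ as a toll on arc $e$, then $\lambda_{j,t}$ is the least tolled cost of a path for pair $j$. Complementary slackness for the routing program reads as follows.

> **(CS)** Every arc with $y_{e,t}>0$ is saturated by $x_t$, and every path of pair $j$ used by $x_t$ has tolled cost $\lambda_{j,t}$.

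At $t=0$, both statements hold vacuously.

Our bounds involve the following constants, which depend only on the problem data:

$$
u_j=\frac{r_j'(0)-\lambda_{j,0}}{\mu_j}\ge0,\qquad G_j=r_j'(0)-r_j'(u_j),\qquad K=\sum_{j\in\mathcal J}\frac{G_j^2}{2\mu_j}.
$$

**Theorem 2 (main theorem).** *Under Assumption 1, the iterates of Algorithm 1 satisfy, for all $T\ge1$,*

$$
0\le L(x^*,y^*)-\frac1T\sum_{t=1}^TL(x_t,y_t)\le\frac{K\,(1+\log(T+1))}{T}.
$$

See Appendix A.2 for the proof.

**Theorem 3.** *Under Assumption 1, let $\mu=\min_j\mu_j$ and $\bar z=\frac1T\sum_{t=1}^Tz_t$. The iterates of Algorithm 1 satisfy, for all $T\ge1$,*

$$
\|z_T-z^*\|^2\le\frac{2K}{\mu T}\qquad\text{and}\qquad\|\bar z-z^*\|^2\le\frac{8K}{\mu T}.
$$

This is proved in Appendix A.3. The second bound removes the factor $\log T$ from Theorem 3 of BSW.

## 5. A One-Arc Example

The rate in Theorem 2 is attained even with linear demand. Take one OD pair joined by one arc of cost $1$ and capacity $k=1/\sqrt3$. Let $r(d)=2d-d^2/2$ and $\mu=1$, so the dummy arc costs $2$.

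**Proposition 1.** *On this instance, every run of Algorithm 1 satisfies, for all $T\ge1$,*

$$
L(x^*,y^*)-\frac1T\sum_{t=1}^TL(x_t,y_t)\ge\frac{\log T-1}{18\,T}.
$$

The profit has a kink at the optimal demand $k$, and the iterates keep moving by steps of order $1/t$. Appendix B gives the calculation.

## 6. Final Remarks

Because PD solves its routing problem exactly, it is projected supergradient ascent on the best profit obtainable at a given demand. For strongly concave revenues, both of its guarantees therefore follow from the single inequality (1).

Theorem 2 also yields a solution for the original network. The average flow $\bar x=\frac1T\sum_{t=1}^Tx_t$ is feasible, and by concavity its profit is at least the average of $f(x_t)=L(x_t,y_t)$. Deleting its dummy flow does not lower that profit. The remaining flow uses only real arcs and is within $K(1+\log(T+1))/T$ of optimal.

## Appendix

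### A. Proofs of Theorems

We write $\Delta_t=f(x^*)-f(x_t)$ for the algorithm under consideration. Each $x_t$ is feasible, so $\Delta_t\ge0$.

#### A.1. Proof of Theorem 1

The choice of $w_t$ and concavity give $\nabla f(x_t)^\top(w_t-x_t)\ge\nabla f(x_t)^\top(x^*-x_t)\ge\Delta_t$. With $\gamma=2/(t+2)$, smoothness of the revenues then gives $\Delta_{t+1}\le(1-\gamma)\Delta_t+\beta\gamma^2R^2/2$. Hence

$$
(t+1)(t+2)\Delta_{t+1}\le t(t+1)\Delta_t+2\beta R^2.
$$

Sum over $t=0,\dots,T-1$ and divide by $T(T+1)$. $\square$

#### A.2. Proof of Theorem 2

Let $D_t=\sum_j\frac{\mu_j}{2}(z_{j,t}-z_j^*)^2$.

*Step 1: the supergradients are bounded.* Tolls are nonnegative and the dummy path carries none, so $\lambda_{j,0}\le\lambda_{j,t}\le r_j'(0)$. With (4), this gives $g_{j,t}\le\mu_j(u_j-z_{j,t})$. Thus (5) yields $z_{j,t+1}\le(tz_{j,t}+u_j)/(t+1)$, and $z_{j,t}\le u_j$ by induction. Also, $r_j'(u_j)\le\lambda_{j,0}$ by (4). Both $s_{j,t}$ and $\lambda_{j,t}$ therefore lie in $[r_j'(u_j),r_j'(0)]$, so $|g_{j,t}|\le G_j$.

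*Step 2: apply complementary slackness.* Every feasible flow $x$ satisfies

$$
C(x)+y_t^\top k\ \ge\ C(x)+y_t^\top v(x)\ \ge\ \lambda_t^\top z(x), \tag{6}
$$

since the middle expression is the total tolled cost of $x$. By (CS), both inequalities are equalities at $x=x_t$. The first equality says that $L(x_t,y_t)=f(x_t)$. Subtracting (6) at $x_t$ from (6) at $x^*$ gives

$$
C(x^*)-C(x_t)\ge\lambda_t^\top(z^*-z_t). \tag{7}
$$

Combining this with (3), summed over $j$, we obtain

$$
\Delta_t\le g_t^\top(z^*-z_t)-D_t. \tag{8}
$$

*Step 3: expand the square and sum.* Taking the positive part in (5) cannot increase the distance to $z_j^*\ge0$. Hence, by Step 1,

$$
\begin{aligned}
(t+1)D_{t+1}&\le(t+1)\sum_j\frac{\mu_j}{2}\Big(z_{j,t}-z_j^*+\frac{g_{j,t}}{\mu_j(t+1)}\Big)^2\\
&\le(t+1)D_t-g_t^\top(z^*-z_t)+\frac{K}{t+1}.
\end{aligned}
$$

Adding (8) gives (1) for every $t\ge0$. Summing (1) over $t=0,\dots,T$ and dropping the nonnegative terms $\Delta_0$ and $(T+1)D_{T+1}$, we find

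$$
0\le\sum_{t=1}^T\Delta_t\le K\sum_{t=0}^T\frac1{t+1}\le K\,(1+\log(T+1)).
$$

By (2) and Step 2, $\Delta_t=L(x^*,y^*)-L(x_t,y_t)$. Dividing by $T$ completes the proof. $\square$

#### A.3. Proof of Theorem 3

For $0<\theta<1$, the flow $(1-\theta)x^*+\theta x_t$ is feasible. Optimality of $x^*$ and strong concavity give

$$
f(x^*)\ge f\big((1-\theta)x^*+\theta x_t\big)\ge f(x^*)-\theta\Delta_t+\theta(1-\theta)D_t.
$$

Thus $\Delta_t\ge(1-\theta)D_t$, and letting $\theta\to0$ shows that $\Delta_t\ge D_t$. Inequality (1) now implies

$$
(t+1)D_{t+1}\le(t-1)D_t+\frac K{t+1}.
$$

At $t=0$, this gives $D_1\le K$. If $t\ge1$ and $D_t\le K/t$, the right side is at most $K-K/t+K/(t+1)\le K$. By induction, $D_t\le K/t$ for all $t\ge1$, and so $\|z_t-z^*\|^2\le2K/(\mu t)$. Finally, the triangle inequality and $\sum_{t=1}^Tt^{-1/2}\le2\sqrt T$ give

$$
\|\bar z-z^*\|\le\frac1T\sum_{t=1}^T\sqrt{\frac{2K}{\mu t}}\le\sqrt{\frac{8K}{\mu T}}.\qquad\square
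$$

### B. Proof of Proposition 1

If $z_t<k$, the real arc is unsaturated, so (CS) gives $\lambda_t=1$ and $g_t=1-z_t$. If $z_t>k$, the dummy arc is used, so $\lambda_t=2$ and $g_t=-z_t$. By induction, every $z_t$ is rational, and the case $z_t=k$ never occurs. In both cases the positive part in (5) has no effect, and $|g_t|\ge1/3$ because $1/3<k<2/3$. Therefore

$$
|z_{t+1}-z_t|\ge\frac1{3(t+1)}.
$$

Routing a demand $z$ optimally earns the profit $\min(z,k)-z^2/2$. This function has slope at least $1/3$ to the left of $k$ and at most $-1/3$ to the right. Hence $z^*=k$ and $\Delta_t\ge|z_t-k|/3$, so

$$
\Delta_t+\Delta_{t+1}\ge\frac{|z_{t+1}-z_t|}{3}\ge\frac1{9(t+1)}.
$$

Summing over $t=1,\dots,T-1$ gives $2\sum_{t=1}^T\Delta_t\ge(\log T-1)/9$. The claim follows because $\Delta_t=L(x^*,y^*)-L(x_t,y_t)$, as shown in Appendix A.2. $\square$
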